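\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,enumitem,times}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\YY}{\mathcal{Y}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lr}[2]{\langle #1,#2\rangle}

\title{Cube-Root Rates for Convex-Concave Games without Curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how quickly a smooth convex-concave game can be solved when no curvature is available. With a strongly convex regularizer, optimistic no-regret dynamics converge at rate $O(1/T)$. We prove that on a pair of cubes no algorithm making $T$ gradient queries can beat $T^{-1/3}$ by more than logarithmic factors, even with randomization and parallel queries. The lower bound holds already for games whose best-response value is smooth, and on that class a nested Frank-Wolfe method attains $O(T^{-1/3})$ in every norm. The complexity of the class is therefore $\tilde\Theta(\epsilon^{-3})$, on cubes and on spectral norm balls.
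\end{abstract}

\section{Introduction}

The standard way to solve a convex-concave game $\min_{x\in\XX}\max_{y\in\YY}g(x,y)$ is to let two online learners play against each other. For smooth payoffs, extragradient and optimistic methods give the rate $O(1/T)$ \citep{N04,RS13,SALS15}, which is optimal on Euclidean balls \citep{N92,OX21}. \citet{ALLW18} showed that additional curvature buys more. In particular, they singled out the best-response value
\[
s(x):=\max_{y\in\YY}g(x,y),
\]
and obtained a linear rate when $s$ is smooth, the payoff is strongly convex in $x$, and the $y$-player best-responds.

Each of these results uses strong convexity, of the payoff, of an action set or of a regularizer. A high-dimensional cube with the $\ell_\infty$ norm offers none with dimension-free constants, and neither does a spectral norm ball. For \emph{minimization} the consequences are understood. The Frank-Wolfe method needs no curvature, and its $O(1/T)$ rate is optimal on the cube up to a logarithm \citep{GN15}. For \emph{games}, there are fast methods for bilinear box-simplex problems \citep{S17} and projection-free methods under Euclidean smoothness \citep{GJL17,GSH26}. Non-Euclidean lower bounds are known for matrix games \citep{KS24,KOS26} and for $\ell_1$ balls with Euclidean smoothness \citep{L26}. On the cube, the lower bounds we know from the literature go no higher than order $1/\epsilon$. How much harder than minimization is a game when there is no curvature?

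We answer this question for games in which $s$ is smooth.
\begin{enumerate}[itemsep=0mm]
\item Our main result (Theorem~\ref{thm:lower}) is that $\tilde\Omega((L/\epsilon)^3)$ queries are needed to solve $L$-smooth convex-concave games on cubes. This holds for randomized algorithms, for rounds of parallel queries, and for payoffs whose best-response value is $L$-smooth. The same construction gives lower bounds on all $\ell_p$ balls with $p\ge2$.
\item When $s$ is $L$-smooth, $O((L/\epsilon)^3)$ gradient and linear optimization calls suffice in every norm (Theorem~\ref{thm:upper}). So the exponent $3$ is exact.
\end{enumerate}
On Euclidean balls the cost of a game is the square of the cost of minimization. On cubes it is the third power. The upper bound comes from computing $O(1/\epsilon)$ best responses from scratch, each to accuracy $\epsilon^2$. The lower bound says that no use of optimism, reweighting or warm starts can save more than logarithmic factors.

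The upper bound is a short argument in the spirit of inexact oracle methods \citep{DGN14,FG16}. The lower bound follows a known outline: build a \emph{zero-chain} \citep{CDHS20}, whose coordinates can only be discovered in order, and hide it behind random vectors \citep{N94,DG20}. We also borrow the maximum with staggered offsets of \citet{NY83}, which \citet{GN15} smoothed in $\ell_\infty$, and the logarithmic summation familiar from adaptive step sizes \citep{L17}. Chains were nested in a different way by \citet{LTZJ21}, for nonconvex Euclidean problems. The new ingredient is a convex-concave chain that softens its own links once they have been passed. It has about $S^3$ links but smoothness only about $S$.

\subsection{Preliminaries}

Throughout, $\XX$ and $\YY$ are unit balls of finite-dimensional norms. For $z=(x,y)$ we put $\|z\|=\max\{\|x\|,\|y\|\}$, and $\|\cdot\|_*$ is the dual norm. A differentiable payoff $g$ has the operator $F=(\nabla_xg,-\nabla_yg)$. The value of the game is $V^*=\min_{\XX}s$.

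\begin{definition}
A function is \emph{$L$-smooth} if its gradient is $L$-Lipschitz from $\|\cdot\|$ to $\|\cdot\|_*$. A payoff is \emph{$L$-cocoercive} if for all $z,z'$ in its domain,
\[
\|F(z)-F(z')\|_*^2\le L\lr{F(z)-F(z')}{z-z'}.
\]
\end{definition}

\begin{definition}
A pair $(\hat x,\hat y)\in\XX\times\YY$ is an \emph{$\epsilon$-equilibrium} if $s(\hat x)-\min_{x\in\XX}g(x,\hat y)\le\epsilon$. This implies $s(\hat x)-V^*\le\epsilon$.
\end{definition}

A \emph{query} is a point $z\in\XX\times\YY$, and its answer is $g(z)$ and $\nabla g(z)$. An algorithm works in \emph{rounds}. The queries of a round may depend on all earlier answers and on a random seed. Computation is free.

\begin{lemma}\label{lem:coco}
If $g$ is $L$-cocoercive, then $g$ is convex-concave and both $g$ and $s$ are $L$-smooth.
\end{lemma}
\begin{proof}
The operator $F$ is monotone and $L$-Lipschitz, which gives the claims about $g$. Let $y,y'$ be best responses to $x,x'$, and let $d,d'$ be the $x$-gradients at $z=(x,y)$ and $z'=(x',y')$. These are subgradients of $s$ at $x$ and $x'$. Optimality of $y$ and $y'$ gives $\lr{\nabla_yg(z)-\nabla_yg(z')}{y-y'}\ge0$. Hence $\|d-d'\|_*^2\le L\lr{d-d'}{x-x'}$. So $s$ has an $L$-Lipschitz selection of subgradients, which is then its gradient.
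\end{proof}

\section{Solving Games without Curvature}

Algorithm~\ref{alg} runs Frank-Wolfe on $s$ and obtains each gradient from an approximate best response, also computed by Frank-Wolfe. The query point is pulled slightly into the interior, so that $g$ is never needed outside $\XX\times\YY$.

\begin{algorithm}[h]
\caption{Nested Frank-Wolfe}\label{alg}
\begin{algorithmic}[1]
\STATE Input: $K\ge1$. Let $\alpha_t=t$, $A_t=t(t+1)/2$ and $\bar x_0=0$
\FOR{$t=1,\dots,K$}
\STATE Set $\tilde x_t=(1-1/K)\bar x_{t-1}$
\STATE Obtain $y_t$ from $K^2$ Frank-Wolfe steps on $-g(\tilde x_t,\cdot)$ over $\YY$
\STATE Set $d_t=\nabla_xg(\tilde x_t,y_t)$ and choose $x_t\in\arg\min_{x\in\XX}\lr{d_t}{x}$
\STATE Set $\bar x_t=(A_{t-1}\bar x_{t-1}+\alpha_tx_t)/A_t$
\ENDFOR
\STATE Output $\bar x_K$ and $\bar y_K=\sum_t\alpha_ty_t/A_K$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let $g$ be convex-concave, and suppose that $g$ and $s$ are $L$-smooth. Then Algorithm~\ref{alg} returns a $(45L/K)$-equilibrium using $K^3+K$ gradient queries and as many linear optimizations.
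\end{theorem}

The proof is in Appendix~\ref{app:upper}.

\section{A matching lower bound}

Let $B_p^n$ be the unit $\ell_p$ ball of $\R^n$. For $2\le p\le\infty$ define
\[
e(p):=\frac{3-2/p}{1+4/p-4/p^2},\qquad\text{so that } e(2)=1\text{ and }e(\infty)=3.
\]

\begin{theorem}\label{thm:lower}
There is an absolute constant $C$ such that the following holds for all $p\in[2,\infty]$ and $L/\epsilon\ge C$. For some $n\le(L/\epsilon)^{23}$ there is a distribution over payoffs on $B_p^n\times B_p^n$, each $L$-cocoercive in the $\ell_p$ norm, on which every algorithm that uses at most
\[
\frac{(L/\epsilon)^{e(p)}}{\log^C(L/\epsilon)}
\]
rounds, each of at most $\exp((L/\epsilon)^{1/3})$ queries, outputs a point $\hat x$ with $s(\hat x)-V^*>\epsilon$ with probability at least $9/10$.
\end{theorem}

\begin{corollary}\label{cor}
Consider convex-concave games in which $g$ and $s$ are $L$-smooth, played on cubes or on spectral norm balls of unrestricted dimension. The deterministic and randomized query complexities of finding an $\epsilon$-equilibrium are both $\tilde\Theta((L/\epsilon)^3)$. The same is true for $L$-cocoercive games.
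\end{corollary}
\begin{proof}
For cubes, combine Lemma~\ref{lem:coco} with Theorems~\ref{thm:upper} and~\ref{thm:lower}. Taking the diagonal of a matrix maps the spectral norm ball onto the cube, so composing with this map transfers the lower bound.
\end{proof}

Theorem~\ref{thm:lower} applies in particular to the class of all smooth convex-concave games. We do not prove a matching upper bound when $s$ is not smooth, and we do not know whether $e(p)$ is exact for $2<p<\infty$.

\subsection{The hard game}

The bilinear chain $\sum_{j\le N}y_j(x_{j-1}-x_j)$ with $x_0=1$ reveals one link per query. The players want to reach the all-ones vector $\one$, and this takes about $N$ queries. However, every link is stiff, and the smoothness in $\ell_\infty$ is of order $N$.

We attach each link to the chain by a spring that goes slack when its load is below a \emph{temperature} $\tau_j$. The temperature is about $1/S$ times the largest coordinate further along the chain. Unexplored links stay cold and reveal nothing, while only $\tilde O(S)$ springs are effectively stiff at any point.

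The temperatures are read from convex functions that we call \emph{sensors}. This dependence breaks convex-concavity, and we repair it by charging each player about $1/S$ times the square of each sensor. A sensor that reads coordinates directly costs about $1/S$ at $\one$, so we can afford only about $S$ of them. All other sensors read differences, and so nearly vanish at $\one$. To keep distant coordinates hidden, each of these is a chain of its own, and its weight $1/S$ lets it have length $S^2$. This gives $S\cdot S^2$ links in all.

\paragraph{Parameters.} Let $S$ and $k$ be powers of two with $S\le k\le S^2$. We always assume that $S$ exceeds a large absolute constant, and $O(\cdot)$ hides absolute constants only. Set
\[
r=4\log_2S,\quad N=k\lfloor S/r^5\rfloor,\quad \mu=r^4/S,\quad \kappa=S^{-4},\quad\delta=S^{-5},\quad\eta=S^{-8}.
\]
A maximum over an empty set is $0$. The sensors are constructed in Appendix~\ref{app:sensors}.

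\begin{lemma}[Sensors]\label{lem:sensors}
There is a finite family $\cA$ of positive convex $C^2$ functions on $\R^N$, with subfamilies $\cA_1,\dots,\cA_N$ of size at most $r$, such that the following hold for $\Phi:=\sum_{a\in\cA}a^2$, all $j$, and all $x$ with $\|x\|_\infty\le S^2$.
\begin{enumerate}[label=(\alph*),itemsep=0mm]
\item Each $a\in\cA_j$ satisfies $a(x)\le3\max_{i\ge j}|x_i|+2\eta$. Also $\max_{i\ge j+S}|x_i|\le4\sum_{a\in\cA_j}a(x)+\delta$.
\item $\nabla^2\Phi(x)[\dot x,\dot x]=O(r^4k)\|\dot x\|_\infty^2$ for every $\dot x$.
\item $\Phi(\one)\le5N/k$.
\item If $|x_i|\le\eta/10$ for all $i\ge j$, then $\partial_ia(x)=0$ for all $i>j$ and $a\in\cA$.
\end{enumerate}
\end{lemma}

For $z=(x,y)\in\R^N\times\R^N$ define the temperatures and the tail amplitudes
\[
\tau_j=\frac1S\Big(\delta^2+\sum_{a\in\cA_j}\big(a(x)^2+a(y)^2\big)\Big)^{1/2},\qquad
\beta_j=\delta+\max_{i\ge j}\max\{|x_i|,|y_i|\}.
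\]
Each $\tau_j$ is a convex $C^2$ function of $z$. When $\|z\|_\infty\le S^2$, part (a) and Cauchy-Schwarz give
\begin{equation}\label{eq:temp}
\frac{\beta_{j+S}}{8\sqrt r\,S}\le\tau_j\le\frac{5\sqrt r}{S}\beta_j\le\beta_j.
\end{equation}

\paragraph{Springs.} For $f\in\R$ and $\tau>0$ let
\[
h(f,\tau)=\tfrac12\big(\rho^2-\tau^2\big),\qquad\text{where }\rho=(f_+^r+\tau^r)^{1/r}.
\]
This function is nonnegative and $C^2$, and it vanishes for $f\le0$. With $t=f_+/\rho$ and $\bar t=\tau/\rho$, so that $t^r+\bar t^{\,r}=1$, its partial derivatives are
\begin{gather*}
h_f=\rho t^{r-1},\qquad h_\tau=\tau(\bar t^{\,r-2}-1),\qquad h_{f\tau}=-(r-2)(t\bar t)^{r-1},\\
h_{ff}=(r-1)t^{r-2}-(r-2)t^{2r-2},\qquad h_{\tau\tau}=\bar t^{\,r-2}\big(1+(r-2)t^r\big)-1.
\end{gather*}
Call $\omega=t^{r-2}\in[0,1]$ the \emph{stiffness}. The formulas give
\begin{gather}
0\le h_f\le f_+,\qquad f\le2h_f+\tau,\label{eq:h1}\\
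\omega\le h_{ff}\le r\omega,\qquad \max\{|h_{f\tau}|,\ |h_{\tau\tau}|,\ |h_\tau|/\tau\}\le r\omega,\label{eq:h2}\\
\omega\le2\min\{1,h_f/\tau\}+2^{2-r}.\label{eq:h3}
\end{gather}
For \eqref{eq:h1}, note that $h_f=f_+\omega$ and that $\omega\ge1/2$ when $f\ge\tau$. For \eqref{eq:h2}, use $1-t^r\le\bar t^{\,r-2}\le1$. For \eqref{eq:h3}, treat $t\ge1/2$ and $t<1/2$ separately.

\paragraph{The chain.} Fix a convex $C^2$ function $\varphi$ with $\varphi=0$ on $(-\infty,0]$ and $\varphi'=\kappa$ on $[\eta,\infty)$. Its role is to cut off exponentially small tails. For auxiliary variables $u,v\in\R^N$, with $u_0:=1$, let
\begin{align*}
\cL(u,v,x,y)={}&\sum_{j=1}^Nv_j(u_{j-1}-u_j)+h(-u_N,\eta)\\
&+\sum_{j=1}^N\big[h(u_j-x_j-2\eta,\tau_j)+\varphi(u_j)\big]+\mu\Phi(x)\\
&-\sum_{j=1}^N\big[h(v_j-y_j-2\eta,\tau_j)+\varphi(v_j)\big]-\mu\Phi(y),
\end{align*}
and define
\[
G(x,y)=\min_u\max_v\cL(u,v,x,y).
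\]

To see that $G$ is well defined, fix $z$. Then $\cL$ is convex in $u$ and concave in $v$. The Jacobian of $(u,v)\mapsto(\nabla_u\cL,-\nabla_v\cL)$ is $J+H$, where $J$ is a fixed invertible skew-symmetric matrix and $0\preceq H\preceq cI$ for some $c$ independent of $(u,v)$. If $(J+H)w=w'$ with $\|w\|_2=1$, then $\|Hw\|_2^2\le c\,w^\top Hw\le c\|w'\|_2$. Thus $\|Jw\|_2\le\|w'\|_2+(c\|w'\|_2)^{1/2}$, and the Jacobian has a uniformly bounded inverse. By Hadamard's global inverse function theorem there is exactly one stationary point $(u(z),v(z))$, and it is a saddle point. It is $C^1$ in $z$ by the implicit function theorem. Hence $\nabla G=\nabla_z\cL$ at this point, and $G$ is $C^2$.

\begin{proposition}\label{prop:chain}
On the region $\|z\|_\infty\le S^2$ the payoff $G$ has the following properties.
\begin{enumerate}[label=(\roman*),itemsep=0mm]
\item If $|x_N|\le\eta$, then $G(x,\one)-G(\one,y)\ge1/4$ for every $y$.
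\item If $|x_i|,|y_i|\le\eta/10$ for all $i\ge j$, then $\partial G/\partial x_i=\partial G/\partial y_i=0$ for all $i\ge j+4r$.
\item For $p\in[2,\infty]$, $G$ is $O\big(r^8(S^{1-2/p}+k/S)\big)$-cocoercive in the $\ell_p$ norm.
\end{enumerate}
\end{proposition}

\subsection{Proof of Proposition~\ref{prop:chain}}

Fix $z$ in the region and let $(u,v)$ be its saddle point. Define the nonnegative \emph{loads}
\[
m^x_j=h_f(u_j-x_j-2\eta,\tau_j)+\varphi'(u_j),\qquad m^y_j=h_f(v_j-y_j-2\eta,\tau_j)+\varphi'(v_j),
\]
and let $\lambda=h_f(-u_N,\eta)$. Stationarity of $\cL$ says exactly that
\begin{equation}\label{eq:kkt}
u_j=1-\sum_{i\le j}m^y_i,\qquad v_j=\sum_{i\ge j}m^x_i-\lambda .
\end{equation}
Write $m_j=m_j^x+m_j^y$ and $M_j=\sum_{i\ge j}m_i$. We first show that the load on a tail of the chain is controlled by the amplitude on a slightly longer tail.

\begin{lemma}\label{lem:load}
We have $M_1\le20S^2$, and $M_{j+4r}\le8\beta_j$ for all $j\ge1$.
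\end{lemma}
\begin{proof}
Suppose that $M_j>0$. We claim that $\lambda\le\beta_j-\delta$. Assume $\lambda>0$, and let $i\ge j$ be the last index with $m_i>0$. Then $u_i=u_N\le-\lambda$ by \eqref{eq:kkt} and \eqref{eq:h1}, so $\varphi'(u_i)=0$. If $m_i^x>0$, then $u_i>x_i$, and so $\lambda<|x_i|$. Otherwise $v_i=-\lambda$, $\varphi'(v_i)=0$ and $m_i^y>0$. Then $v_i>y_i$, and so $\lambda<|y_i|$. This proves the claim.

By \eqref{eq:h1} and \eqref{eq:temp} we have $u_j\le2m_j^x+2\beta_j$ and $v_j\le2m_j^y+2\beta_j$. Also $-u_N\le2\lambda+\eta\le2\beta_j$. Therefore
\[
\sum_{i\ge j}m_i^x=v_j+\lambda\le2m_j^y+3\beta_j,\qquad\sum_{i>j}m_i^y=u_j-u_N\le2m_j^x+4\beta_j.
\]
For $j=1$, the first bound and $\sum_im_i^y=1-u_N\le1+2\beta_1$ give $M_1\le20S^2$. Adding the two bounds gives $M_{j+1}\le2(M_j-M_{j+1})+7\beta_j$, that is,
\[
M_{j+1}\le\tfrac23M_j+\tfrac73\beta_j .
\]
This also holds when $M_j=0$. Since $\beta_j$ is nonincreasing and $(2/3)^{4r}\le S^{-9}$, iterating gives $M_{j+4r}\le20S^{-7}+7\beta_j\le8\beta_j$.
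\end{proof}

Let $\omega_j^x$ and $\omega_j^y$ be the stiffnesses of the two springs at link $j$. Their sum is small although the chain is long.

\begin{lemma}\label{lem:stiff}
$W:=\sum_j(\omega_j^x+\omega_j^y)=O(r^{3/2}S)$.
\end{lemma}
\begin{proof}
By \eqref{eq:h3} and $N\le2^r$, it suffices to bound $\sum_j\min\{1,m_j/\tau_j\}$. Call $j$ \emph{good} if $j>4r$ and $\beta_{j-4r}\le2\beta_{j+S}$. By telescoping,
\[
\sum_{j>4r}\log_2\frac{\beta_{j-4r}}{\beta_{j+S}}\le(S+4r)\log_2\frac{\beta_1}{\delta}=O(rS),
\]
so only $O(rS)$ indices are not good. For good $j$, Lemma~\ref{lem:load} and \eqref{eq:temp} give $M_j+\delta\le9\beta_{j-4r}\le144\sqrt r\,S\tau_j$. The good indices therefore contribute at most
\[
144\sqrt r\,S\sum_j\frac{M_j-M_{j+1}}{M_j+\delta}\le144\sqrt r\,S\ln\frac{M_1+\delta}{\delta}=O(r^{3/2}S).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:chain}]
\emph{Part (i).} Choosing $u=\one$ gives $G(\one,y)\le N\kappa+\mu\Phi(\one)$. Choosing $v=\one$ and using $h(f,\tau)\ge\frac12(f_+^2-\tau^2)$ gives
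\begin{align*}
G(x,\one)&\ge\min_{u_N}\Big\{1-u_N+\tfrac12(u_N-x_N-2\eta)_+^2\Big\}-\tfrac12\tau_N^2-N\kappa-\mu\Phi(\one)\\
&=\tfrac12-x_N-2\eta-\tfrac12\tau_N^2-N\kappa-\mu\Phi(\one).
\end{align*}
Here $\tau_N=O(\sqrt r/S)$ by \eqref{eq:temp}, $N\kappa\le1/S$, and $\mu\Phi(\one)\le5/r$ by Lemma~\ref{lem:sensors}(c). The claim follows for large $S$.

\emph{Part (ii).} We have $\beta_j\le2\delta$, so $M_{j+4r}\le16\delta<\kappa$. Let $i\ge j+4r$. If $u_i-x_i-2\eta>0$, then $u_i>\eta$ and $m_i^x\ge\kappa$, a contradiction. So the first argument of the $x$-spring at $i$ is nonpositive, and likewise for the $y$-spring. All other dependence of $\cL$ on $x_i$ and $y_i$ is through the sensors, whose partial derivatives vanish by Lemma~\ref{lem:sensors}(d).

\emph{Part (iii).} Consider the Hessian of $\cL$ in all of its variables, at $(u(z),v(z),z)$. In a direction $\zeta=(\dot u,\dot v,\dot x,\dot y)$, with $\dot u_0=0$, it equals
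\begin{equation}\label{eq:hess}
\nabla^2\cL[\zeta,\zeta]=2\sum_j\dot v_j(\dot u_{j-1}-\dot u_j)+P_x(\zeta)-P_y(\zeta)+E(\zeta),
\end{equation}
where
\begin{align*}
P_x&=\sum_j\big[h_{ff}\cdot(\dot u_j-\dot x_j)^2+\varphi''(u_j)\dot u_j^2\big]+\mu\nabla^2\Phi(x)[\dot x,\dot x]+h_{ff}(-u_N,\eta)\dot u_N^2,\\
P_y&=\sum_j\big[h_{ff}\cdot(\dot v_j-\dot y_j)^2+\varphi''(v_j)\dot v_j^2\big]+\mu\nabla^2\Phi(y)[\dot y,\dot y].
\end{align*}
Each $h_{ff}$ is evaluated at its own spring, and the quadratic form $E$ collects the terms containing a derivative of a temperature. The forms $P_x$ and $P_y$ are positive semidefinite. Put $P=P_x+P_y$. We show that
\begin{equation}\label{eq:E}
|E(\zeta)|\le\tfrac12P(\zeta)\qquad\text{for all }\zeta.
\end{equation}

Let $Q=\frac12\nabla^2\Phi(x)[\dot x,\dot x]+\frac12\nabla^2\Phi(y)[\dot y,\dot y]$. Let $\dot\tau$ and $\ddot\tau\ge0$ be the first and second derivatives of a temperature along $\zeta$. Every $a^2$ is convex, so differentiating $\tau^2$ twice gives $\dot\tau^2+\tau\ddot\tau\le Q/S^2$. Write $\dot f$ for $\dot u_j-\dot x_j$ or $\dot v_j-\dot y_j$. By \eqref{eq:h2}, one spring contributes to $|E|$ at most
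\[
\big|2h_{f\tau}\dot f\dot\tau+h_{\tau\tau}\dot\tau^2+h_\tau\ddot\tau\big|
\le2r\omega|\dot f\dot\tau|+r\omega\frac{Q}{S^2}
\le\tfrac12h_{ff}\dot f^2+3r^2\omega\frac{Q}{S^2}.
\]
Lemma~\ref{lem:stiff} gives $3r^2W/S^2=O(r^{7/2}/S)\le\mu$. Summing over the springs proves \eqref{eq:E}.

Now fix $\dot z=(\dot x,\dot y)$, let $(\dot u,\dot v)$ be the derivative of the saddle point along $\dot z$, and let $\zeta$ be the resulting direction. Differentiating the stationarity conditions and the identity $\nabla G=\nabla_z\cL$ shows that
\[
\nabla^2\cL[\zeta,\zeta']=\nabla^2G[\dot z,\dot z']\qquad\text{for every }\zeta'=(\dot u',\dot v',\dot z').
\]
Let $\dot F$ be the derivative along $\dot z$ of the operator of $G$. Split $\zeta$ into $\zeta_x=(\dot u,0,\dot x,0)$ and $\zeta_y=(0,\dot v,0,\dot y)$. The first term of \eqref{eq:hess} vanishes on each of them, so by \eqref{eq:E},
\begin{equation}\label{eq:mono}
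\lr{\dot F}{\dot z}=\nabla^2\cL[\zeta_x+\zeta_y,\zeta_x-\zeta_y]=\nabla^2\cL[\zeta_x,\zeta_x]-\nabla^2\cL[\zeta_y,\zeta_y]\ge\tfrac12P(\zeta).
\end{equation}
Next take $\zeta'=(0,0,\dot z')$ with $\|\dot z'\|\le1$. The first term of \eqref{eq:hess} contributes nothing to $\nabla^2\cL[\zeta,\zeta']$. The remaining quadratic form is at most $\frac32P$ in absolute value. Hence
\[
|\nabla^2G[\dot z,\dot z']|\le\tfrac32\sqrt{P(\zeta)P(\zeta')}.
\]
The stiffnesses lie in $[0,1]$, so H\"older's inequality gives $\sum_j\omega^x_j(\dot x_j')^2\le W^{1-2/p}$, and similarly for $y$. With Lemmas~\ref{lem:stiff} and~\ref{lem:sensors}(b),
\[
P(\zeta')\le2rW^{1-2/p}+O(\mu r^4k)\le L_0,\qquad L_0=O\big(r^8(S^{1-2/p}+k/S)\big).
\]
Together with \eqref{eq:mono}, this yields $\|\dot F\|_*^2\le\frac92L_0\lr{\dot F}{\dot z}$ throughout the region. Integrating along a segment and applying Jensen's inequality shows that $G$ is $\frac92L_0$-cocoercive.
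\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $k$ be the largest power of two not exceeding $S^{2-2/p}$. Put $b=S^{20}$ and $n=Nb\le S^{23}$, and split $x\in\R^n$ into blocks $x^{(1)},\dots,x^{(N)}\in\R^b$. Draw $\xi_1,\dots,\xi_N$ independently and uniformly from $\{\pm1\}^b$. Define $\Xi:\R^n\to\R^N$ by
\[
(\Xi x)_j=N^{1/p}\,b^{1/p-1}\lr{\xi_j}{x^{(j)}}.
\]
H\"older's inequality gives $\|\Xi x\|_p\le N^{1/p}\|x\|_p$, so $\|\Xi x\|_\infty<S^2$ on $B_p^n$. The point $x^\circ=n^{-1/p}(\xi_1,\dots,\xi_N)$ lies in $B_p^n$ and has $\Xi x^\circ=\one$.

By Proposition~\ref{prop:chain}(iii) and $N\le S^{3-2/p}$, the payoff $G(\Xi x,\Xi y)$ is $L_1$-cocoercive with
\[
L_1=C_1r^8S^{1-2/p}\cdot S^{(2/p)(3-2/p)}=C_1r^8S^{1+4/p-4/p^2},
\]
where $C_1\ge1$ is an absolute constant. Let $S$ be the largest power of two with $4L_1<L/\epsilon$, and set
\[
g(x,y)=\frac L{L_1}G(\Xi x,\Xi y).
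\]
This payoff is $L$-cocoercive. The exponent of $S$ in $L_1$ lies in $[1,2]$, so $400(L/\epsilon)^{1/3}\le S\le L/\epsilon$ when $L/\epsilon$ is large. The number
\[
R=\lfloor(N-1)/(4r)\rfloor=\Omega(S^{3-2/p}/r^6)
\]
is at least $(L/\epsilon)^{e(p)}/\log^C(L/\epsilon)$. It thus suffices to consider an algorithm with $R$ rounds of at most $e^{S/400}$ queries each. We condition on its random seed.

Consider an auxiliary run in which round $t$ is answered using the payoff $g_t$, obtained from $g$ by replacing the coordinates of $\Xi x$ and $\Xi y$ beyond $4rt$ with zero. In this run the queries of round $t$ are independent of the vectors $\xi_j$ with $j>4r(t-1)$. The same holds for the output, viewed as round $R+1$. For a fixed $x\in B_p^n$ we have $\|x^{(j)}\|_2\le b^{1/2-1/p}$, and Hoeffding's inequality gives
\[
\Pr\big(|(\Xi x)_j|\ge\eta/10\big)\le2\exp\Big(-\frac{\eta^2b}{200N^{2/p}}\Big)\le2e^{-S/200}.
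\]
By a union bound, the following event has probability at least $9/10$: for every $t\le R+1$, every point of round $t$ satisfies $|(\Xi x)_j|,|(\Xi y)_j|<\eta/10$ for all $j>4r(t-1)$.

On this event, Proposition~\ref{prop:chain}(ii) shows that $G$ does not change as the coordinates beyond $4rt$ are moved to zero, starting from any point near a query of round $t$. So $g$ and $g_t$ agree near each such query, and by induction the auxiliary run coincides with the true run. Since $N>4rR$, the output satisfies $|(\Xi\hat x)_N|\le\eta$. Proposition~\ref{prop:chain}(i) now gives
\[
s(\hat x)-V^*\ge g(\hat x,x^\circ)-\max_yg(x^\circ,y)\ge\frac{L}{4L_1}>\epsilon .
\]
This proves the theorem. Because $g$ and $g_t$ agree on whole neighborhoods, the bound also holds if the oracle returns Hessians or any other local information.\qed

\appendix

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

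After $T\ge1$ steps on an $L$-smooth convex function over a set of diameter $D$, in any norm, Frank-Wolfe has error at most $2LD^2/(T+2)$ \citep{J13}. With $\gamma=1/K$ this gives $g(\tilde x_t,y_t)\ge s(\tilde x_t)-8L\gamma^2$. For $w\in\XX$ the point $\tilde x_t+\gamma w$ lies in $\XX$, and
\[
s(\tilde x_t)-8L\gamma^2+\gamma\lr{d_t}{w}\le g(\tilde x_t+\gamma w,y_t)\le s(\tilde x_t+\gamma w)\le s(\tilde x_t)+\gamma\lr{\nabla s(\tilde x_t)}{w}+\tfrac12L\gamma^2 .
\]
Hence $\|d_t-\nabla s(\tilde x_t)\|_*\le8.5L\gamma$, and so $\|d_t-\nabla s(\bar x_{t-1})\|_*\le9.5L\gamma$.

Fix $x\in\XX$. Convexity gives $s(\bar x_{t-1})\le s(\tilde x_t)+\lr{\nabla s(\bar x_{t-1})}{\bar x_{t-1}-\tilde x_t}$, and therefore
\[
s(\bar x_{t-1})+\lr{d_t}{x-\bar x_{t-1}}\le g(\tilde x_t,y_t)+\lr{d_t}{x-\tilde x_t}+17.5L\gamma^2\le g(x,y_t)+18L\gamma .
\]
Let $c_t=\alpha_t/A_t$. By smoothness of $s$ and the choice of $x_t$,
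\begin{align*}
s(\bar x_t)&\le s(\bar x_{t-1})+c_t\lr{d_t}{x-\bar x_{t-1}}+19L\gamma c_t+2Lc_t^2\\
&\le(1-c_t)s(\bar x_{t-1})+c_t\big(g(x,y_t)+37L\gamma\big)+2Lc_t^2 .
\end{align*}
Multiply by $A_t$, note that $A_tc_t^2\le2$, and sum over $t$. Concavity in $y$ gives
\[
s(\bar x_K)\le g(x,\bar y_K)+\frac{37L}K+\frac{4LK}{A_K}\le g(x,\bar y_K)+\frac{45L}{K}.
\]
Since $x$ was arbitrary, the theorem follows.\qed

\section{Proof of Lemma~\ref{lem:sensors}}\label{app:sensors}

\paragraph{A soft maximum.} Let $V$ be a vector with at most $2^r$ entries and let $\theta>0$. Let $c$ be the unique number with $\|(V-c\one)_+\|_r=\theta$, and define $\sigma(V,\theta)=c+2\theta$. Since $\max V-\theta\le c<\max V$,
\begin{equation}\label{eq:s0}
\max V+\theta\le\sigma\le\max V+2\theta .
\end{equation}
Put $t_i=(V_i-c)_+/\theta$, so that $\sum_it_i^r=1$. Put $Z=\sum_it_i^{r-1}\ge1$ and $\pi_i=t_i^{r-1}/Z$. By the implicit function theorem $\sigma$ is $C^2$, and $\dot c=\lr{\pi}{\dot V}-\dot\theta/Z$. Thus $\nabla_V\sigma=\pi$ is a probability vector, and
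\begin{equation}\label{eq:s1}
1\le\sigma_\theta\le2,\qquad \pi_i>0\ \Longrightarrow\ V_i>\max V-\theta .
\end{equation}
Differentiating once more along a line shows that $Z\ddot c$ is the Hessian of the convex function $\|(\cdot)_+\|_r$ in the direction $\dot V-\dot c\one$. This lies between $0$ and $(r-1)\theta^{-1}\sum_it_i^{r-2}(\dot V_i-\dot c)^2$. H\"older's inequality gives $\sum_it_i^{r-2}\le4$. So in the direction $(\dot V,\dot\theta)$,
\begin{equation}\label{eq:s2}
0\le\nabla^2\sigma\le\frac{4r}{\theta}\big(2\|\dot V\|_\infty+|\dot\theta|\big)^2 .
\end{equation}

\paragraph{Absolute sensors.} For each $o\in\{k,2k,\dots,N\}$, the family $\cA$ contains
\[
a(x)=\Big(\eta^r+\sum_{i\ge o}(|x_i|-\eta)_+^r\Big)^{1/r}.
\]
This function is positive, convex and $C^2$. As $N+1\le2^r$,
\begin{equation}\label{eq:abs}
\max_{i\ge o}|x_i|-\eta\le a(x)\le2\max\Big\{\eta,\max_{i\ge o}|x_i|\Big\}.
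\end{equation}
In a direction with $\|\dot x\|_\infty\le1$ we have $|\dot a|\le2$ and $a\ddot a\le4r$, by the Hessian bound used for \eqref{eq:s2}. Also $\partial_ia=0$ whenever $|x_i|\le\eta$.

\paragraph{Difference sensors.} For each \emph{level} $w$, a power of two with $S\le w<k$, and each $1\le l<N/w$, the family $\cA$ contains a sensor $a_l$ for the index interval $[lw,(l+1)w]$. We fix $w$ and drop it from the notation. Let $V^l(x)$ be the vector whose entries are $0$ and
\[
\pm\Big(1-\frac{i}{2w}\Big)(x_{lw+i}-x_{lw})-\eta i,\qquad i=1,\dots,w .
\]
Put $\nu_l=\max V^l\ge0$ and $D=r^2k$. Note that the level has fewer than $k\le D$ sensors. Going backwards in $l$, define $a_l$ by
\begin{equation}\label{eq:rod}
a_l=\sigma(V^l,\theta_l),\qquad\theta_l=\frac1{16}\Big(\frac{a_l^2}{w^2}+\frac1D\sum_{l'>l}a_{l'}^2+\eta^2\Big)^{1/2}.
\end{equation}
The first term in $\theta_l$ gives about as much smoothing as a chain of length $w$ can tolerate. The second smooths a sensor further once later sensors are active.

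As a function of $a_l$, the quantity $\sigma(V^l,\theta_l)$ has derivative at most $1/8$ in absolute value. So \eqref{eq:rod} has a unique solution, which is positive and $C^2$ in $x$. By \eqref{eq:s0}, the maximum $\bar a=\max_{l'\ge l}a_{l'}$ satisfies $\bar a\le\max_{l'\ge l}\nu_{l'}+(\sqrt2\,\bar a+\eta)/8$. Therefore
\begin{equation}\label{eq:size}
\nu_l\le a_l\le\tfrac54\max_{l'\ge l}\nu_{l'}+\tfrac16\eta .
\end{equation}

\paragraph{Parts (a) and (c).} Given $j$, let $o_1$ and $o_2$ be the smallest multiples of $S$ and of $k$, respectively, that are at least $j$. The binary expansion of $o_2-o_1<k$ tiles $[o_1,o_2]$ by sensor intervals, at most one from each level, with consecutive intervals sharing an endpoint. Let $\cA_j$ consist of these sensors and the absolute sensor at $o_2$. Then $|\cA_j|\le r$.

The first claim of (a) follows from \eqref{eq:abs} and \eqref{eq:size}. Since $a_l\ge\nu_l$, any two coordinates in the interval of $a_l$ differ by at most $4a_l+4\eta w$. Summing along the tiling and using \eqref{eq:abs} gives
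\[
\max_{i\ge o_1}|x_i|\le4\sum_{a\in\cA_j}a(x)+4\eta k+\eta .
\]
As $o_1\le j+S$ and $4\eta k+\eta\le\delta$, this proves (a).

At $x=\one$ every $\nu_l$ is $0$, so each of the at most $N$ difference sensors is at most $\eta$. Each of the $N/k$ absolute sensors is at most $2$. This proves (c).

\paragraph{Convexity and part (b).} Differentiate along a direction with $\|\dot x\|_\infty\le1$, so that $\|\dot V^l\|_\infty\le2$. We have $|\dot\theta_l|\le\frac{\sqrt2}{16}\max_{l'}|\dot a_{l'}|$ and $|\dot a_l|\le2+2|\dot\theta_l|$. Hence $|\dot a_l|\le3$ and $|\dot\theta_l|\le1$ for all $l$. Differentiating \eqref{eq:rod} twice gives
\begin{equation}\label{eq:second}
\ddot a_l=H_l+\frac{\sigma_\theta}{256\,\theta_l}\Big(R_l+\frac{a_l\ddot a_l}{w^2}+\frac1D\sum_{l'>l}a_{l'}\ddot a_{l'}\Big).
\end{equation}
Here $H_l$ is the Hessian of $\sigma$ in the direction $(\dot V^l,\dot\theta_l)$, so $0\le H_l\le100r/\theta_l$ by \eqref{eq:s2}. The term
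\[
R_l=\frac{\dot a_l^2}{w^2}+\frac1D\sum_{l'>l}\dot a_{l'}^2-256\,\dot\theta_l^2
\]
lies in $[0,18]$ by Cauchy-Schwarz. Since $a_l\le16w\theta_l$, the coefficient of $\ddot a_l$ on the right of \eqref{eq:second} is at most $1/8$. Backward induction then gives $\ddot a_l\ge0$, so every $a_l$ is convex.

Put $Y=\sum_la_l\ddot a_l$ and $\Lambda=\sum_la_l/\theta_l$. Multiplying \eqref{eq:second} by $a_l$ and summing gives
\begin{equation}\label{eq:Y}
Y\le101r\Lambda+\frac Y8+\frac{\Lambda Y}{128D}.
\end{equation}
To bound $\Lambda$, let $U_l=D\eta^2+\sum_{l'\ge l}a_{l'}^2$. By \eqref{eq:size} and $\|x\|_\infty\le S^2$ we have $\ln(U_1/(D\eta^2))=O(r)$. So only $O(r)$ indices have $U_l>2U_{l+1}$, and each contributes at most $16w$ to $\Lambda$. Every other index has $a_l/\theta_l\le16a_l\sqrt{2D/U_l}$. Moreover $\sum_la_l^2/U_l\le\ln(U_1/(D\eta^2))$. By Cauchy-Schwarz,
\[
\Lambda=O\big(rw+\sqrt{Dkr}\big)=O(r^{3/2}k)\le D .
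\]
Now \eqref{eq:Y} gives $Y=O(rD)$. The second derivative of $\sum_la_l^2$ is therefore $2\sum_l\dot a_l^2+2Y=O(r^3k)$. There are at most $r$ levels, and the $N/k\le k$ absolute sensors contribute $O(r)$ each. This proves (b).

\paragraph{Part (d).} Suppose that $|x_i|\le\eta/10$ for all $i\ge j$. The claim is clear for absolute sensors. For difference sensors, we show that $\pi$ puts no weight on an entry of $V^l$ with $i\ge1$ and $lw+i>j$. Given this, differentiating \eqref{eq:rod} and using backward induction on $l$ shows that every $a_l$ has zero partial derivatives beyond $j$.

Consider a sensor with $(l+1)w>j$. Every later sensor has $\nu_{l'}=0$, and so $a_{l'}\le\eta/6$ by \eqref{eq:size}. Thus $\theta_l\le(a_l/w+2\eta)/16$. Combined with $a_l\le\nu_l+2\theta_l$, this gives
\begin{equation}\label{eq:cold}
\theta_l\le\frac{\nu_l}{14w}+\frac\eta7 .
\end{equation}
If $lw\ge j$, then all entries with $i\ge1$ are at most $-4\eta/5<\nu_l-\theta_l$, and they have no weight by \eqref{eq:s1}.

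Now let $lw<j<lw+i$, and suppose that the entry with index $i$ and sign $\varsigma$ has positive weight. Put $\psi=-\varsigma x_{lw}$. The entry is at most $(1-\frac i{2w})\psi-\frac9{10}\eta$, and by \eqref{eq:s1} it exceeds $\nu_l-\theta_l$. With \eqref{eq:cold} this forces $\psi\ge\nu_l/2$. Both $x_{lw+i-1}$ and $x_{lw+i}$ are at most $\eta/10$ in absolute value. So the entry with index $i-1$ and the same sign is larger by at least
\[
\frac{\psi}{2w}+\eta-\frac\eta5\ge\frac{\nu_l}{4w}+\frac{4\eta}5>\theta_l .
\]
That entry would exceed $\nu_l=\max V^l$, a contradiction. This proves (d).\qed

\end{document}
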